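# Regret versus Rademacher complexity for arbitrary norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare online and statistical learning of convex Lipschitz losses on the unit ball of an arbitrary norm on $\mathbb R^d$. The two minimax rates agree for the usual norms, and John's theorem shows that they never differ by more than a factor of order $\sqrt d$. We prove that the right exponent is $1/4$. The ratio is $O(d^{1/4})$ for every norm and every horizon, and for some norm it is $\Omega(d^{1/4}/\sqrt{\log d})$. The upper bound uses a quadratic representation of the dual ball, and the lower bound uses the gauge function of the paths of a randomly embedded tree. We then compare regret with the empirical Rademacher complexity of each individual sequence. For norms with a logarithmic type constant, the optimal exponent is $1/4$ if the instance is seen before predicting, and $1/3$ if it is not.

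## 1 Introduction

A common way to design a statistical learning method is to take an online algorithm and average its iterates. For convex losses that are Lipschitz with respect to a norm, mirror descent has nearly optimal regret whatever the norm [20]. It is natural to ask whether the resulting *statistical* guarantee is also nearly optimal. This is known for the usual norms, and under further structural assumptions on the space [21].

The question is a geometric one. Regret is governed by the martingale type of the dual norm [20], whereas independent sums are governed by its Rademacher type. These notions differ in infinite dimension [11, 17], but the classical examples use a dimension exponential in the length of the martingale. To our knowledge, the largest possible gap in $\mathbb R^d$ was only known to lie between a power of $\log d$ and $\sqrt d$.

We determine this gap up to a factor $\sqrt{\log d}$. Let $V_T$ be the minimax regret after $T$ rounds, and $E_T$ the minimax excess risk from $T$ observations. For all $d\ge2$ and $T\ge\sqrt d$, we show that
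$$c\,\frac{d^{1/4}}{\sqrt{\log d}}\ \le\ \sup_{\text{norms on }\mathbb R^d}\ \frac{V_T/T}{E_T}\ \le\ C\,d^{1/4}.\tag{1}$$
In particular, there is a norm for which $O(\log d/\delta^2)$ observations give excess risk $\delta$, while no worst-case regret bound certifies this accuracy before $\Omega(\sqrt d/\delta^2)$ rounds.

Our starting point is the treatment of gauge functions by Bach [2]. There, a set of atoms is studied through the convex hull of their outer products and through weighted nuclear norms, and explicit decompositions are built by conditional gradient with a multiplicative oracle. In Section 3, we apply this to the set of possible gradients, to choose the covariance of a Gaussian smoothing. Such smoothing is classical, as is its $d^{1/4}$ loss in the Euclidean case [1, 7]. Section 4 contains the main construction, which shows that for a general norm no algorithm avoids this loss.

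In Section 5, we turn to individual sequences. Foster, Rakhlin and Sridharan [8] ask for the best constant $D$ such that regret is at most $D$ times the empirical Rademacher complexity on every sequence. They bound it through the unconditional martingale difference constant of the norm, which in general gives $\sqrt d$. We improve this to $O((d\log d)^{1/3})$ for every norm, and obtain sharp exponents when the type constant $\tau$ of the dual norm is small. The table lists the worst-case exponents of $d$, ignoring logarithms. The two intervals are left open.

| Ratio | All norms | Norms with $\tau=O(\sqrt{\log d})$ |
|---|---|---|
| Online rate to statistical rate | $1/4$ | $1/4$ |
| Regret to empirical complexity, instance seen first | $[1/4,\,1/3]$ | $1/4$ |
| Regret to empirical complexity, gradient seen afterwards | $[1/3,\,1/2]$ | $1/3$ |

**Notation.** Throughout, $d\ge2$, and $\mathcal U\subset\mathbb R^d$ is the unit ball of a norm $\gamma$. The dual norm is $\gamma^\circ(g)=\max_{u\in\mathcal U}u^\top g$, with unit ball $\mathcal U^\circ$. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms. The vector $\sigma$ has independent uniform signs, and $\xi$ is standard Gaussian. The letters $c,C$ denote positive universal constants that may change from line to line.

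## 2 Review of minimax rates and type constants

**Minimax rates.** A *loss* is a convex function $f$ on $\mathcal U$ with $f(0)=0$ and with a subgradient in $\mathcal U^\circ$ at every point.

In the online problem, the learner chooses $u_t\in\mathcal U$ and then sees the loss $f_t$. We denote by $V_T$ the minimax value of the expected regret $\sum_{t\le T} f_t(u_t)-\min_{u\in\mathcal U}\sum_{t\le T} f_t(u)$. Our upper bounds use deterministic learners. Our lower bounds hold for randomized learners and oblivious adversaries.

In the statistical problem, the learner receives $T$ independent copies of a random loss with mean $F$, and outputs $\hat u\in\mathcal U$. We denote by $E_T$ the minimax value of $\mathbb EF(\hat u)-\min_{\mathcal U}F$. Averaging the iterates gives $E_T\le V_T/T$.

**Rademacher complexity and type.** For a matrix $X$ with columns $x_1,\dots,x_n$, let $\hat R(X)=\mathbb E\gamma^\circ(X\sigma)$. Let $R_n$ be its maximum over columns in $\mathcal U^\circ$. Let $\tau_n$ be the smallest constant such that, for all $x_1,\dots,x_n$,
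$$\mathbb E\,\gamma^\circ\Big(\sum_{i=1}^n\sigma_ix_i\Big)^2\le\tau_n^2\sum_{i=1}^n\gamma^\circ(x_i)^2.$$
The type 2 constant of the dual norm is $\tau=\sup_n\tau_n\ge1$. For $M\succcurlyeq0$, we set $w(M)=\mathbb E\gamma^\circ(M^{1/2}\xi)$.

**Classical inequalities.** We use the following facts; see [14] for (F2)–(F4).

- **(F1)** For any seminorm $N$, $\mathbb EN(X\sigma)^2\le2\,(\mathbb EN(X\sigma))^2$ [13].
- **(F2)** $\mathbb EN(\sum_i\lambda_i\sigma_ix_i)$ is nondecreasing in each $|\lambda_i|$. The $L^1$ and $L^2$ norms of $N(X\sigma)$ are at most $\sqrt{\pi/2}$ times those of $N(X\xi)$.
- **(F3)** The expected largest absolute value of $n$ centered Gaussians of variance at most $s^2$ is at most $s\sqrt{2\log 2n}$.
- **(F4)** (Sudakov) For $K\ge1$, there is $\mathcal N\subset\mathcal U$ with $|\mathcal N|\le e^K$ such that every point of $\mathcal U$ is within Euclidean distance $Cw(I)/\sqrt K$ of $\mathcal N$.
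- **(F5)** (Tomczak-Jaegermann [23]) In dimension $d$, $\tau\le C\tau_d$.
- **(F6)** (Figiel, Tomczak-Jaegermann and Pisier; see [16, Chapters 2–3]) There is $M\succ0$ with $w(M)\,\big(\mathbb E\gamma(M^{-1/2}\xi)^2\big)^{1/2}\le Cd\log d$.

By (F2), removing columns does not increase $\hat R(X)$. In particular, $\gamma^\circ(x_i)\le\hat R(X)$. By (F1),
$$\|X^\top u\|_2^2\le2\hat R(X)^2\quad\text{for all }u\in\mathcal U.\tag{2}$$

**Lemma 1.** *We have (a) $R_n\le\tau_n\sqrt n\le4R_n$, (b) $R_{8n}\ge2R_n$, and (c) $\tau_{mn}\le\tau_m\tau_n$.*

**Proof.** Repeat each vector $e_i\in\mathcal U^\circ$ a number $m_i$ of times. Its coefficient in the Rademacher sum is a symmetric variable $Z_i$, with $\mathbb E|Z_i|\ge\sqrt{m_i/2}$ by (F1). Jensen's inequality over the $|Z_i|$, followed by (F2), gives
$$R_{m_1+\dots+m_n}\ge\mathbb E\gamma^\circ\Big(\sum_i\sigma_i\sqrt{m_i/2}\;e_i\Big).$$
Taking $m_i=8$ proves (b).

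For (a), the first inequality is immediate. For the second, normalize so that $\sum_i\gamma^\circ(x_i)^2=n$, discard the zero vectors, and take $e_i=x_i/\gamma^\circ(x_i)$ and $m_i=\lceil\gamma^\circ(x_i)^2\rceil$. Then $\hat R(X)\le\sqrt2R_{2n}\le2\sqrt2R_n$, and (F1) concludes.

For (c), split the vectors into $m$ groups of $n$, multiply each group by a new independent sign, and apply the definition twice. ∎

The statistical rate is determined by $R_T$, for nonlinear losses as well as linear ones.

**Proposition 1.** *For every norm and every $T$, we have $R_T/(8T)\le E_T\le2R_T/T$.*

The proof is in Appendix A. The estimator is a bagged empirical risk minimizer; the known bounds for plain minimization contain an additional term of order $d/T$ [4]. The argument is close to work on the stability of bagging [19] and to the use of type in [10], and we make no claim of priority for it.

## 3 Upper bounds through quadratic representations

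### 3.1 A second-moment matrix for the dual ball

Following [2], let $\mathcal P$ be the convex hull of $\{gg^\top:\ g\in\mathcal U^\circ\}$. We use its element of largest determinant, that is, the D-optimal design [12].

**Lemma 2.** *Every $M\in\mathcal P$ satisfies $w(M)\le\tau$. If $M$ maximizes the determinant on $\mathcal P$, then for all $g$ and $X$,*
$$g^\top M^{-1}g\le d\,\gamma^\circ(g)^2,\qquad\|M^{-1/2}X\|_F^2\le2d\,\hat R(X)^2.$$

**Proof.** Write $M=\sum_ip_ig_ig_i^\top$ as a convex combination. Then $M^{1/2}\xi$ has the law of $\sum_i\sigma_i|\xi_i|\sqrt{p_i}\,g_i$. Conditioning on the $|\xi_i|$ gives $w(M)^2\le\tau^2$.

The maximizer is invertible because $\mathcal U^\circ$ spans $\mathbb R^d$. For $g\in\mathcal U^\circ$, the derivative of $\log\det$ at $M$ in the direction $gg^\top-M$ is $g^\top M^{-1}g-d$, and it must be nonpositive. This gives the first inequality. The second follows by taking $g=X\sigma$, averaging, and using (F1). ∎

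**Approximate oracles.** Suppose that positive definite quadratic forms can only be maximized on $\mathcal U^\circ$ up to a factor $\kappa$, as with the semidefinite relaxations in [2]. Start from an invertible $M_0\in\mathcal P$, and let $\Delta_0=\max_{g\in\mathcal U^\circ}g^\top M_0^{-1}g$. While the oracle returns $g$ with $g^\top M^{-1}g>4d$, take the conditional gradient step
$$M\leftarrow\Big(1-\frac1{2d}\Big)M+\frac1{2d}\,gg^\top.$$
Each step multiplies the determinant by at least $(1-\frac1{2d})^{d-1}(3-\frac1{2d})\ge5/4$. Since $\operatorname{tr}M_0^{-1}M\le\Delta_0$, we always have $\det M\le(\Delta_0/d)^d\det M_0$. The method therefore stops within $5d\log(\Delta_0/d)$ steps, with an explicit $M\in\mathcal P$ such that $g^\top M^{-1}g\le4\kappa d$ on $\mathcal U^\circ$.

### 3.2 Performance guarantees

**Proposition 2.** *Let $M\in\mathcal P$ be invertible, with $g^\top M^{-1}g\le\Delta$ on $\mathcal U^\circ$. Then $V_T\le\Delta^{1/4}\sqrt{2\tau T}$. In particular, $V_T\le d^{1/4}\sqrt{2\tau T}$.*

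**Proof.** For $\eta>0$, let $\Phi(\theta)=\mathbb E\gamma^\circ(\theta+\eta M^{1/2}\xi)$. This function is smooth, and it satisfies $\nabla\Phi\in\mathcal U$, $\Phi\ge\gamma^\circ$ and $\Phi(0)\le\eta\tau$. For $g\in\mathcal U^\circ$, differentiating the Gaussian density gives
$$g^\top\nabla^2\Phi(\theta)g=\frac1\eta\,\mathbb E\Big[g^\top\nabla\gamma^\circ(\theta+\eta M^{1/2}\xi)\cdot\xi^\top M^{-1/2}g\Big]\le\frac{\sqrt\Delta}\eta,$$
because the first factor lies in $[-1,1]$.

Start from $\theta_0=0$. At round $t$, play $u_t=\nabla\Phi(\theta_{t-1})$, take a subgradient $g_t\in\mathcal U^\circ$ of $f_t$ at $u_t$, and set $\theta_t=\theta_{t-1}-g_t$. By Taylor's formula,
$$g_t^\top u_t\le\Phi(\theta_{t-1})-\Phi(\theta_t)+\frac{\sqrt\Delta}{2\eta}.$$
The regret is at most $\sum_tg_t^\top u_t+\gamma^\circ(\theta_T)\le\eta\tau+T\sqrt\Delta/(2\eta)$. It remains to optimize $\eta$. ∎

The constant $\tau$ may be much larger than $R_T/\sqrt T$. Only its square root appears in Proposition 2, however, and this is enough to treat every horizon.

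**Proposition 3.** *For every norm on $\mathbb R^d$ and every $T\ge1$, we have $V_T/T\le Cd^{1/4}E_T$.*

**Proof.** If $T^2\ge d$, then (F5) and Lemma 1(c) give $\tau\le C\tau_{T^2}\le C\tau_T^2$. Hence $V_T\le Cd^{1/4}\tau_T\sqrt T$ by Proposition 2. If $T^2<d$, always playing $0$ gives $V_T\le T\le d^{1/4}\tau_T\sqrt T$. In both cases, Lemma 1(a) and Proposition 1 give $\tau_T\sqrt T\le4R_T\le32\,TE_T$. ∎

## 4 A gauge function with small type and large regret

A binary tree of depth $k$ forces regret of order $\sqrt{kT}$ [3, 15], but its natural representation has dimension about $2^k$. We map it at random into dimension $d\ge k^2$. The difficulty is to control the type constant, since it involves all families of vectors, including those chosen after the random map is known.

### 4.1 Definitions

Let $d\ge14^4$ and $4\le k\le\sqrt d$, and set $\rho=k/\sqrt d\le1$. The *nodes* are the words in $\{-1,1\}$ of length less than $k$. The *leaves* are the words $\varepsilon$ of length $k$. The nodes of a leaf are its prefixes $\varepsilon_{<j}=(\varepsilon_1,\dots,\varepsilon_{j-1})$, for $1\le j\le k$.

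Let $A$ be a matrix with one column $a_\nu\in\mathbb R^d$ for each node $\nu$, and define
$$b_j(\varepsilon)=\varepsilon_j\,a_{\varepsilon_{<j}},\qquad u_\varepsilon=\sum_{j=1}^kb_j(\varepsilon).$$
We call $\sum_{i\le j}b_i(\varepsilon)$ a *head* and $\sum_{i>j}b_i(\varepsilon)$ a *tail*. The nodes of this tail are the $\varepsilon_{<i}$ with $i>j$. There are at most $k2^k\le4^k$ nonempty tails.

Let $\mathcal X$ be the set of vectors indexed by nodes that have entries in $\{0,\pm1,\pm2\}$ and are supported on the nodes of a single leaf.

**Lemma 3.** *There is a matrix $A$ with the following properties.*

*(a) For all $x,y\in\mathcal X$, $\ |(Ax)^\top Ay-x^\top y|\le7\sqrt{k/d}\;\|x\|_2\|y\|_2$.*

*(b) For any $d$ nonempty tails $q_1,\dots,q_d$ with pairwise disjoint sets of nodes, and any matrix $B$ with $0\preccurlyeq B\preccurlyeq I$ and $\operatorname{tr}B\le2k$, we have $\sum_iq_i^\top Bq_i\le25\rho^2d$.*

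The proof is in Appendix B. We fix such a matrix, and let $\mathcal U_k$ be the convex hull of the atoms $\pm u_\varepsilon$ and the Euclidean ball of radius $\rho$. Its gauge function is a norm, with dual
$$\gamma^\circ(g)=\max\Big\{\rho\|g\|_2,\ \max_\varepsilon|u_\varepsilon^\top g|\Big\}.$$

Every head belongs to $\mathcal U_k$, since it is the average of $u_{\varepsilon'}$ over the leaves $\varepsilon'$ that begin with $\varepsilon_1,\dots,\varepsilon_j$. Moreover, $7\sqrt{k/d}\le1/2$, so Lemma 3(a) gives
$$\gamma^\circ(a_\nu)\le8,\qquad\Big\|\sum_{i\le j}b_i(\varepsilon)\Big\|_2^2\ge\frac j2.\tag{3}$$

### 4.2 Type constant

**Proposition 4.** *For $\mathcal U=\mathcal U_k$, we have $\tau\le\sqrt\pi\,\big(15+\sqrt{2\log4dk}\big)\le C\sqrt{\log d}$.*

**Proof.** Take vectors with $\sum_i\gamma^\circ(x_i)^2=1$. Let $z=\sum_i\xi_ix_i$, with covariance $S=\sum_ix_ix_i^\top$. By (F1) and (F2), it suffices to show that $\mathbb E\gamma^\circ(z)\le15+\sqrt{2\log4dk}$. The form of $\gamma^\circ$ gives
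$$\operatorname{tr}S\le\rho^{-2},\qquad u^\top Su\le1\quad\text{for all }u\in\mathcal U_k.$$

Let $P$ be the orthogonal projector on $k$ leading eigenvectors of $S$, and let $S'=(I-P)S$. The eigenvalues of $S'$ are at most $1/(k\rho^2)$. Therefore
$$B=P+k\rho^2S'$$
satisfies $0\preccurlyeq B\preccurlyeq I$ and $\operatorname{tr}B\le2k$.

Call a tail $q$ *heavy* if $q^\top Bq>25\rho^2$, and *light* otherwise. Choose a maximal family of heavy tails with pairwise disjoint sets of nodes. By Lemma 3(b), it has fewer than $d$ members. For each member, mark all $k$ nodes of its leaf. At most $(d-1)k$ nodes are marked, and every prefix of a marked node is marked.

Now consider any leaf $\varepsilon$. Its marked nodes are its first $j$ nodes, for some $0\le j\le k$. Split $u_\varepsilon=h+q$ into a head and a tail at $j$. The tail $q$ has no marked node, so it is light by maximality. The head $h$ is either zero or determined by the marked node $\varepsilon_{<j}$ and the sign $\varepsilon_j$. It thus belongs to a set $\mathcal H\subset\mathcal U_k$ of at most $2dk$ vectors, which depends on $S$ but not on $\varepsilon$.

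A light tail satisfies $\|Pq\|_2\le5\rho$ and $q^\top S'q\le25/k$. It follows that
$$\gamma^\circ(z)\le\max_{h\in\mathcal H}|h^\top z|+5\rho\|z\|_2+\max_{q\text{ light}}|q^\top(I-P)z|.$$
By (F3), the first term has mean at most $\sqrt{2\log4dk}$. The second has mean at most $5$. By (F3) again, the third has mean at most $5k^{-1/2}\sqrt{2\log(2\cdot4^k)}\le10$. ∎

### 4.3 Lower bound on the regret

**Proposition 5.** *For $\mathcal U=\mathcal U_k$ and every $T$, we have $V_T\ge\frac1{32}\sqrt{T\min\{k,T\}}$. Consequently, for $k=\lfloor\sqrt d\rfloor$ and $T\ge\sqrt d$,*
$$\frac{V_T}T\ge c\,\frac{d^{1/4}}{\sqrt T},\qquad E_T\le C\sqrt{\frac{\log d}T}.$$

**Proof.** Let $m=\min\{k,T\}$. Form $m$ blocks of $\lfloor T/m\rfloor$ rounds, and use zero losses in the remaining rounds. In block $j$, use
$$f_t(u)=-\tfrac18\,\sigma_t\,a_{\varepsilon_{<j}}^\top u,$$
which is a loss by (3). Let $Z_j$ be the sum of the signs $\sigma_t$ in block $j$. Let $\varepsilon_j$ be the sign of $Z_j$, with ties broken by a fair coin.

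Each $\sigma_t$ is independent of the past, so every learner has expected loss zero. We compare with the head $h=\sum_{j\le m}b_j(\varepsilon)$, whose total loss is $-\frac18\sum_j|Z_j|\,b_j(\varepsilon)^\top h$. The variables $|Z_j|$ are independent of $\varepsilon$, and $\mathbb E|Z_j|\ge\frac12\sqrt{T/m}$. By (3), the expected regret is at least
$$\tfrac18\,\mathbb E|Z_1|\;\mathbb E\|h\|_2^2\ge\tfrac1{32}\sqrt{mT}.$$
The bound on $E_T$ follows from Propositions 1 and 4, since $R_T\le\tau\sqrt T$. ∎

Propositions 3 and 5 prove (1). For $d<14^4$, the lower bound follows from $E_T\le V_T/T$ by adjusting $c$.

**Martingale type.** For a uniformly random leaf, the $b_j(\varepsilon)$ are martingale differences of dual norm at most $8$, and their sum has dual norm at least $k/2$. We thus obtain a $d$-dimensional space with Rademacher type 2 constant $O(\sqrt{\log d})$ and martingale type 2 constant $\Omega(d^{1/4})$.

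**Larger type constants.** Take $k=\lfloor\sqrt d\rfloor$ and the product $(\mathcal U_k)^n\subset\mathbb R^{nd}$. Its dual norm is the sum of the $n$ dual norms, and has type constant between $\sqrt n$ and $C\sqrt{n\log d}$. Running the adversary on each factor in turn gives $V_T\ge c\sqrt{nkT}$ for $T\ge nk$. Proposition 2 is therefore tight for these norms as well, up to a factor $(\log d)^{1/4}$.

## 5 Guarantees for individual sequences

We now drop all bounds on the data and compare the regret with $\hat R$ of the observed sequence.

Replacing $\mathcal U$ by $M^{1/2}\mathcal U$, and each observed vector $x$ by $M^{-1/2}x$, changes neither the regret nor $\hat R$. We may thus assume that any chosen matrix $M$ is the identity.

Both algorithms below first assume a known bound $\hat R\le r$. To remove this assumption, we let $r_t$ be the smallest power of two that is at least the complexity of the first $t$ vectors, and restart whenever $r_t$ changes. Initial rounds with zero vectors cost nothing. Each phase has complexity at most its value of $r_t$, and these values sum to at most $4\hat R$ over the phases.

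### 5.1 Instance seen before the prediction

This is the protocol of [8]. The learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then sees a convex 1-Lipschitz function $\ell_t$. The regret is $\sum_t\ell_t(\hat y_t)-\min_{u\in\mathcal U}\sum_t\ell_t(u^\top x_t)$. Let $D(\mathcal U)$ be the infimum of the constants $D$ for which some learner has regret at most $D\hat R(X)$ on all sequences.

**Proposition 6.** *For every norm,*
$$D(\mathcal U)\le C\min\big\{(d\log d)^{1/3},\ d^{1/4}\sqrt\tau\big\}.$$
*For $k=\lfloor\sqrt d\rfloor$, we have $D(\mathcal U_k)\ge c\,d^{1/4}/\sqrt{\log d}$.*

**Proof.** For the lower bound, use the adversary of Proposition 5 with $T\ge k$, $x_t=a_{\varepsilon_{<j}}/8$ and $\ell_t(y)=-\sigma_ty$. All its sequences satisfy $\hat R(X)\le\tau\sqrt T$.

For the upper bound, we use the method of mixtures [6]. Let $w=w(I)$ and $K\ge1$, and take the net $\mathcal N$ of (F4). Let $\pi$ be the uniform mixture of the Gaussians $N(v,\alpha^2I)$, $v\in\mathcal N$, with $\alpha=w/K$. For $\eta=\sqrt K/r$, define
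$$\Psi(\theta,S)=\frac1\eta\log\int\exp\Big(\eta z^\top\theta-\frac{\eta^2}2z^\top Sz\Big)\,d\pi(z).$$
Let $-s_t\in[-1,1]$ be a subgradient of $\ell_t$ at $\hat y_t$. Set $\theta_t=\sum_{i\le t}s_ix_i$ and $S_t=\sum_{i\le t}x_ix_i^\top$. With $\Psi_\pm=\Psi(\theta_{t-1}\pm x_t,S_t)$, predict $\hat y_t=(\Psi_+-\Psi_-)/2$. Then
$$\Psi(\theta_t,S_t)\le s_t\hat y_t+\tfrac12(\Psi_++\Psi_-)\le s_t\hat y_t+\Psi(\theta_{t-1},S_{t-1}).$$
The first inequality is convexity in $\theta$. The second uses concavity of the logarithm and $\cosh y\le e^{y^2/2}$. The regret against $u$ is therefore at most $u^\top\theta_T-\Psi(\theta_T,S_T)$.

Let $v\in\mathcal N$ be closest to $u$. We apply $\log\int e^\varphi d\pi\ge\mathbb E_\mu\varphi-{\rm KL}(\mu\|\pi)$ with $\mu=N\big(u,(\alpha^{-2}I+\eta^2S_T)^{-1}\big)$, and use $\pi\ge e^{-K}N(v,\alpha^2I)$. The trace terms cancel, and the regret is at most
$$\frac\eta2u^\top S_Tu+\frac1\eta\Big(K+\frac{\|u-v\|_2^2}{2\alpha^2}\Big)+\frac1{2\eta}\log\det(I+\eta^2\alpha^2S_T).$$
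By (2), (F4), and $\log(1+y^2)\le\min\{y,y^2\}$ for $y\ge0$, this is at most
$$C\sqrt K\,r+\min\Big\{\frac{w\|X\|_*}{2K},\ \frac{w^2\|X\|_F^2}{2K^{3/2}r}\Big\}.\tag{4}$$

In the coordinates of Lemma 2, we have $w^2\|X\|_F^2\le2d\tau^2r^2$. Choosing $K=\tau\sqrt d$ bounds (4) by $Cd^{1/4}\sqrt\tau\,r$.

In the coordinates of (F6), write $\|X\|_*=\operatorname{tr}W^\top X$ with $\|W\|_{\rm op}\le1$. By (F1), (F2) and $WW^\top\preccurlyeq I$,
$$\|X\|_*=\mathbb E(W\sigma)^\top X\sigma\le\big(\mathbb E\gamma(W\sigma)^2\big)^{1/2}\big(\mathbb E\gamma^\circ(X\sigma)^2\big)^{1/2}\le\sqrt\pi\,\big(\mathbb E\gamma(\xi)^2\big)^{1/2}\,r.$$
Hence $w\|X\|_*\le Crd\log d$. Choosing $K=(d\log d)^{2/3}$ bounds (4) by $C(d\log d)^{1/3}r$.

Finally, $r_t$ is known before predicting, so restarting costs at most a factor $4$. ∎

### 5.2 Gradient seen after the prediction

Here the learner chooses $u_t\in\mathcal U$, then sees an arbitrary $g_t\in\mathbb R^d$ and pays $g_t^\top u_t$. Let $D'(\mathcal U)$ be the corresponding best ratio between the regret and $\hat R(G)$, where $G$ has columns $g_t$. Adaptive gradient descent in John's position gives $D'(\mathcal U)\le C\sqrt d$.

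**Proposition 7.** *For every norm, $D'(\mathcal U)\le Cd^{1/3}\tau^{2/3}$.*

**Proof.** Work in the coordinates of Lemma 2. Take the net $\mathcal N$ of (F4), which has radius at most $\delta=C\tau/\sqrt K$. Let $\mathcal Z$ be the convex set of pairs $(p,y)$ such that $p$ is a probability vector on $\mathcal N$, $y\in\mathbb R^d$, and $\sum_vp_vv+y\in\mathcal U$.

Run mirror descent on $\mathcal Z$ with regularizer $\frac1\eta\sum_vp_v\log p_v+\frac1{2\eta'}\|y\|_2^2$, starting from uniform $p$ and $y=0$. Play $u_t=\sum_vp_{t,v}v+y_t$. Following [5, 22], feed it the corrected linear loss
$$(p,y)\mapsto\sum_vp_vl_{t,v}+g_t^\top y,\qquad l_{t,v}=g_t^\top v+\eta(g_t^\top v)^2.$$
For $u\in\mathcal U$ with nearest net point $v_*$, compare with the point mass at $v_*$ and $y=u-v_*$. The standard analysis [18] bounds the regret for the corrected losses by
$$\frac K\eta+\frac{\delta^2}{2\eta'}+\sum_t\Big[\frac1\eta\sum_vp_{t,v}\big(e^{-\eta l_{t,v}}-1+\eta l_{t,v}\big)+\frac{\eta'}2\|g_t\|_2^2\Big].$$

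Take $\eta=1/(2r)$, so that $\eta|g_t^\top v|\le1/2$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the first term in the bracket is at most $\eta\sum_vp_{t,v}(g_t^\top v)^2$. It thus cancels against the learner's correction, and
$$\sum_tg_t^\top(u_t-u)\le\frac K\eta+\eta\|G^\top v_*\|_2^2+\frac{\delta^2}{2\eta'}+\frac{\eta'}2\|G\|_F^2.$$
With $\eta'=\delta/(r\sqrt{2d})$, inequality (2) and Lemma 2 bound this by $(2K+1+\delta\sqrt{2d})\,r$. We choose $K=d^{1/3}\tau^{2/3}$.

A round in which $r_t$ changes is discarded before restarting. It costs at most $2\gamma^\circ(g_t)\le2r_t$. ∎

The exponent $1/3$ cannot be improved. The reason is that many small equal gradients have a large sum but a small Rademacher complexity. The adversary can balance them with rare jumps, so that the learner gains nothing from their direction.

**Proposition 8.** *For $k=\lfloor d^{1/3}\rfloor$ and $d$ large enough, $D'(\mathcal U_k)\ge(k-1)/120$.*

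**Proof.** Draw a uniform leaf $\varepsilon$, and write $b_j=b_j(\varepsilon)$ and $b_0=0$. Let $p=k^{-2}$ and $T=2k^3$. The sequence passes through stages $j=1,\dots,k$. In each round of stage $j$, draw an independent Bernoulli variable $\beta_t$ with mean $p$, and set
$$g_t=\beta_t(b_{j-1}-b_j)-p\,b_{j-1}.$$
The stage ends when $\beta_t=1$. After stage $k$, all gradients are zero. The sign $\varepsilon_j$ is hidden until stage $j$ ends, so $g_t$ has conditional mean zero. Every learner therefore has expected loss zero.

Let $J$ be the number of stages completed by time $T$, and $n_j$ the number of rounds spent in stage $j$. Then
$$-\sum_tg_t=b_J+\sum_jp\,n_j\,b_{j-1}.$$
By Lemma 3(a), $u_\varepsilon^\top b_j\ge1-7k/\sqrt d\ge1/2$ for $j\ge1$ and $d$ large. Counting the successes in stage $j$ gives $\mathbb E[p\,n_j]=\mathbb P(J\ge j)$. This is at least $1/2$ by Markov's inequality, since the $k$ stages take $k/p=T/2$ rounds on average. The expected regret against $u_\varepsilon$ is thus at least $(k-1)/4$.

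It remains to show that $\hat R(G)\le30$ for every realization. By (3), the terms $p\,b_{j-1}$ contribute at most
$$8p\sum_j\sqrt{n_j}\le8p\sqrt{kT}<12.$$
For any signs, the jumps sum to $\sum_{j\le J}\sigma_j(b_{j-1}-b_j)=Ax$, with $x\in\mathcal X$ and $\|x\|_2\le2\sqrt k$. Since $k^3\le d$, Lemma 3(a) gives $\rho\|Ax\|_2\le3$.

Now fix any leaf $\varepsilon'$. If the columns of $A$ were orthonormal, the sequence $(u_{\varepsilon'}^\top b_j)_{j\ge0}$ would be an initial part of $0,1,\dots,1,-1,0,\dots,0$, whose total variation is at most $4$. Lemma 3(a) therefore gives
$$|u_{\varepsilon'}^\top Ax|\le4+14\,k^{3/2}/\sqrt d\le18.$$
Hence $\gamma^\circ(Ax)\le18$, and $\hat R(G)\le30$. ∎

By Propositions 4 and 6, this same norm satisfies $D(\mathcal U_k)\le C(d\log d)^{1/4}$. The two protocols are thus polynomially separated on a single set.

## 6 Conclusion

For convex Lipschitz losses in a $d$-dimensional normed space, the online rate exceeds the statistical rate by a factor of at most order $d^{1/4}$, and this exponent is attained. Regret bounds can therefore overstate the sample complexity by a factor of nearly $\sqrt d$.

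Several questions remain. A factor $\sqrt{\log d}$ separates the two sides of (1). For individual sequences, our exponents are sharp only under a bound on the type constant. Finally, the algorithms of Section 5 use nets of exponential size, and we do not know whether their guarantees can be obtained in polynomial time.

## A Proof of Proposition 1

**Upper bound.** For $\sigma\in\{-1,1\}^T$, let $u(\sigma)$ be the minimizer over $\mathcal U$ of $\sum_{i:\sigma_i=1}f_i$ with least Euclidean norm. Let $u_i^\pm$ be the average of $u(\sigma)$ over the $\sigma$ with $\sigma_i=\pm1$. We output $\hat u=\frac1T\sum_iu_i^-$. Since $u_i^-$ does not depend on $f_i$, convexity gives $T\,\mathbb EF(\hat u)\le\mathbb E\sum_if_i(u_i^-)$.

Let $g_i\in\mathcal U^\circ$ be a subgradient of $f_i$ at $u_i^-$. As $u_i^+-u_i^-=2\mathbb E_\sigma[\sigma_iu(\sigma)]$, we have
$$\sum_i\big[f_i(u_i^-)-f_i(u_i^+)\big]\le-2\,\mathbb E_\sigma\Big[u(\sigma)^\top\sum_i\sigma_ig_i\Big]\le2R_T.$$
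Let $u_*$ minimize $F$. By Jensen's inequality and the definition of $u(\sigma)$,
$$\sum_if_i(u_i^+)\le2\,\mathbb E_\sigma\sum_{i:\sigma_i=1}f_i(u(\sigma))\le2\,\mathbb E_\sigma\sum_{i:\sigma_i=1}f_i(u_*)=\sum_if_i(u_*).$$
Taking expectations gives $\mathbb EF(\hat u)\le F(u_*)+2R_T/T$.

**Lower bound.** Let $m=8T$, and let $g_1,\dots,g_m$ attain $R_m$. Draw $\sigma$ once, and let the random loss be $u\mapsto-\sigma_ig_i^\top u$ with $i$ uniform. Then $\mathbb E\min_{\mathcal U}F=-R_m/m$.

Even if the indices are revealed, the learner sees at most $T$ of the signs, and the others are independent of $\hat u$. Thus $\mathbb EF(\hat u)\ge-R_T/m$. By Lemma 1(b), the expected excess risk is at least $(R_m-R_T)/m\ge R_T/(8T)$. ∎

## B Proof of Lemma 3

Let the columns of $A$ be independent with law $N(0,I/d)$.

For (a), let $\delta=7\sqrt{k/d}\le1/2$. The usual Johnson–Lindenstrauss estimate for a fixed unit vector $x$ is $\mathbb P\big(|\,\|Ax\|_2^2-1|>\delta\big)\le2e^{-d\delta^2/8}$. By polarization, a fixed pair violates (a) with probability at most $4e^{-49k/8}$. Since $|\mathcal X|\le10^k$ and $k\ge4$, property (a) fails with probability at most $4\cdot100^ke^{-49k/8}<1/4$.

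For (b), fix the $d$ tails. Their sets of nodes are disjoint, so they are independent. We may thus write $q_i=\lambda_i\Gamma_i$, where $\lambda_i^2\le k/d$ and the $\Gamma_i$ are the columns of a standard Gaussian $d\times d$ matrix $\Gamma$.

Let $\phi(\Gamma)$ be the maximum of $\|B^{1/2}\Gamma\|_F$ over the admissible $B$. This function is 1-Lipschitz for the Frobenius norm, and $\mathbb E\phi\le\sqrt{2k}\,\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt{2kd}$ [9]. By Gaussian concentration, $\phi\le\mathbb E\phi+2\sqrt{kd}\le5\sqrt{kd}$, except with probability $e^{-2kd}$. On this event, for every admissible $B$,
$$\sum_iq_i^\top Bq_i\le\frac kd\,\phi^2\le25k^2=25\rho^2d.$$
There are at most $4^{kd}$ choices of tails, so (b) fails with probability at most $(4/e^2)^{kd}<1/4$. Both properties therefore hold together with positive probability. ∎
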